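# On recursive dynamic programming with unbounded returns: a nonlinear contraction and its optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** With unbounded returns, the Bellman operator need not be a contraction and may have many fixed points. We recover a contraction by changing the operator. Suppose that the Bellman operator is monotone, is continuous along suitable monotone sequences, and satisfies a convexity inequality relative to a weight that bounds either the gains or the losses. No discounting is assumed. Then a composition of two obstacle problems is a nonlinear contraction, and its fixed point is a canonical solution to the Bellman equation. In Borel models with compact action sets and an upper semicontinuous, nonexpansive aggregator, this solution is the value of the recursive program. For additive returns with finite expected gains, with or without ambiguity, $n$ nested limits determine the value up to $1/(2\lceil n/2\rceil)$ times the weight. We prove that no method using $n$ nested limits can guarantee a smaller error in all such models. Applications to stochastic growth are given.

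**Key words:** Recursive dynamic programming, Bellman equation, nonlinear contraction, ambiguity, risk-sensitive preferences

**JEL Classification Numbers:** C61, D81, D90

## 1. Introduction

Since Blackwell (1965), discounted dynamic programming has rested on the contraction property of the Bellman operator $T$. For unbounded returns, the usual way to preserve this property is to change the metric. One may use weighted norms, as in Wessels (1977) and Boyd (1990), or local contractions, as in Rincón-Zapatero and Rodríguez-Palmero (2003), Martins-da-Rocha and Vailakis (2010), Matkowski and Nowak (2011) and Rincón-Zapatero (2024). Other approaches use concavity with a strict boundary condition (Du, 1990; Marinacci and Montrucchio, 2010), a spectral radius condition (Peng, Stachurski and Yeh, 2026), or global stability of the policy operators (Peng, Stachurski and Yang, 2026). In all these theories, successive approximations forget their starting point.

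When they do not, one must select a solution. The value is the least nonnegative solution if the returns are nonnegative (Blackwell, 1967), and the greatest nonpositive solution if they are nonpositive (Strauch, 1966). For recursive utility, Bloise, Le Van and Vailakis (2024) argue in favour of the greatest fixed point. Uniqueness of recursive utility with unbounded consumption is studied by Christensen (2022) and Montrucchio and Stanca (2026).

Matkowski and Nowak (2011) showed that a natural metric destroys the contractivity of local contractions, and they repaired the method under a growth condition. We ask what remains of the contraction principle without that condition, when the returns have both signs and the preferences are nonlinear. There are three results.

1. Under assumptions **B1**–**B3** below, an operator built from two obstacle problems for $T$ is a nonlinear contraction. Its fixed point is the only solution to the Bellman equation that can be rebuilt, through these obstacle problems, both from its negative part and from its positive part (Theorem 1). The operator $T$ need not be convex, concave or discounted.
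2. In a Borel model with compact action sets and an upper semicontinuous, nonexpansive aggregator, the same theorem assigns a utility to every policy. The selected solution is the supremum of these utilities, and uniformly $\epsilon$-optimal policies exist (Theorem 2).
3. For additive returns with finite expected gains and finitely many priors, the error bound of the method is the best possible among all methods with the same number of nested limits, including the constant (Theorem 3).

Some of the tools are old. The obstacle problems are the leavable problems of Dubins and Savage (1965). Their nested use, and policies built in blocks, appear in Maitra and Sudderth (1996), where the iteration is transfinite. The different treatment of positive and negative values goes back to Everett (1957). Jaśkiewicz, Matkowski and Nowak (2014) apply nonlinear contractions to dynamic programming, but there the gauge is an assumption on the discounting. To the best of our knowledge, the contraction inequality (4), its consequences for nonlinear aggregators, and the matching lower bound are new. We do not study the determinacy of games with unbounded payoffs; see Brázdil, Kučera and Novotný (2012) and the preprint arXiv:2612.26434.

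Section 2 contains the lower bound and Section 3 the fixed point theorem. Section 4 treats the general model. Sections 5 and 6 deal with particular preferences and with optimal growth.

## 2. Local contractions at the critical growth rate: a counterexample

Let $N$ denote the set of positive integers. We say that a function of the data of a model has *depth* $0$ if it is continuous. It has depth $n+1$ if it is the pointwise limit of a sequence of functions of depth $n$. Thus depth $n$ means Baire class at most $n$.

In a model with finitely many moves at each state, the limit of value iteration has depth 1. Solving truncated models by iteration and then removing the truncation gives depth 2. Counting nested limits in this way follows Hansen (2011). The simulation of quantifiers by waiting moves, used below, is a standard device in infinite games.

**Example 1:** Fix $\beta\in(0,1)$ and $k\in N$, and put $p=2k+1$. The unknown datum is a point $\omega$ of the Cantor space $\Omega=\{0,1\}^{N^p}$.

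The states are the sequences $s=(n_1,\dots,n_i)$ of positive integers with $1\le i\le p+1$. We call $i$ the *phase* and put $|s|=n_1+\dots+n_i-1$. The initial state is $s_0=(1)$.

At $s$ one can *wait*, which replaces $n_i$ by $n_i+1$. If $i\le p$, one can instead *go* to $(n_1,\dots,n_i,1)$. Nature moves in odd phases and the decision maker in even phases. Each move increases $|s|$ by one.

The return at $s$ is $\beta^{-|s|}r(s)$, where
$$
r(s)=\begin{cases}(-1)^{i-1}&\text{if } n_i=1,\ 2\le i\le p,\\ \omega(n_1,\dots,n_p)-1&\text{if } n_i=1,\ i=p+1,\\ 0&\text{otherwise.}\end{cases}
$$
Let $V(\omega)$ be the largest discounted return that the decision maker can guarantee from $s_0$.

Let $W(s)$ be $\beta^{-|s|}$ times the number of returns $r=+1$ available at $s$ or in later phases. Then $W$ bounds the discounted gains along every path, and $W(s_0)=k$.

The Bellman operator of this model is a 1-local contraction with constant $\beta$ on the finite sets $K_j=\{s:|s|\le j\}$. The returns on $K_j$ are bounded by $m_j=\beta^{-j}$. Hence the model lies exactly on the boundary of the condition $\beta\sup_j m_{j+1}/m_j<1$ required by Matkowski and Nowak (2011).

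**Proposition 1:** *If $f:\Omega\to\mathbb R$ has depth $2k$, then for some $\omega\in\Omega$,*
$$
|f(\omega)-V(\omega)|\ge \frac12=\frac{W(s_0)}{2k}.
$$

**Proof:** The accumulated discounted return is $0$ in the odd phases and $-1$ in the even phases $i<p$. In the last phase it is $\omega(n_1,\dots,n_p)-1$. A player who waits forever therefore obtains the outcome that is worse for that player. Put
$$
E=\{\omega:\ \forall n_1\,\exists n_2\cdots\forall n_p\ \ \omega(n_1,\dots,n_p)=1\}.
$$
If $\omega\in E$, the decision maker guarantees $0$ by choosing witnesses for the existential quantifiers. If $\omega\notin E$, Nature forces $-1$ in the same way. Thus $V=1_E-1$.

Every $\mathbf\Pi^0_p$ subset of the Cantor space is obtained from clopen sets by this string of quantifiers, so it is a continuous preimage of $E$. Some such subset is not $\mathbf\Sigma^0_p$ (Kechris, 1995, Theorem 22.4). Hence $E$ is not $\mathbf\Sigma^0_p$.

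The preimage of an open set under a function of depth $2k$ is $\mathbf\Sigma^0_{2k+1}$ (Kechris, 1995, Section 24). If $|f-V|<1/2$ everywhere, then $E=\{f>-1/2\}$ is $\mathbf\Sigma^0_p$, a contradiction. □

No choice of metric can therefore make value iteration converge to the value in all these models. No method with a fixed finite number of limits can do so either.

## 3. Fixed points of nonlinear contractions

Let $(X,\Sigma)$ be a measurable space, let $W:X\to[0,\infty)$ be measurable, and let $\kappa\in[0,1)$. Denote by $F(X)$ the set of measurable functions $v:X\to[-\infty,\infty)$ with $v\le W$. The symbols $\vee$ and $\wedge$ denote the pointwise maximum and minimum. Limits of functions are pointwise.

An operator $T:F(X)\to F(X)$ is of *upper type* $(W,\kappa)$ if the following conditions hold.

**B1:** If $v\le w$, then $Tv\le Tw$.

**B2:** If $0<\epsilon\le1$, $\lambda\in\{1-\epsilon,\,1-\kappa\epsilon\}$ and $\lambda>0$, then
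$$
v\le\lambda w+\epsilon W\quad\Longrightarrow\quad Tv\le\lambda Tw+\epsilon W.\tag{1}
$$

**B3:** If $v_n\downarrow v$, then $Tv_n\downarrow Tv$. If $v_n\uparrow v$ and $v\le(1-\kappa)v_1+W$, then $Tv_n\uparrow Tv$.

An operator $T$ on $-F(X)$ is of *lower type* if $v\mapsto-T(-v)$ is of upper type.

For $\kappa>0$, every monotone convex operator with $TW\le W$ and $T(W/\kappa)\le W/\kappa$ satisfies **B2**. Indeed, $\lambda w+\epsilon W$ is a convex combination of $w$ with $W$ or with $W/\kappa$. Since **B2** is preserved by suprema and infima of operators, it does not require $T$ to be convex.

For $g\in F(X)$, put $l_0=d_0=g$ and
$$
l_{n+1}=g\vee Tl_n,\qquad d_{n+1}=g\wedge Td_n.\tag{2}
$$
The sequence $\{l_n\}$ is nondecreasing and $\{d_n\}$ is nonincreasing. Denote their limits by $R^\uparrow g$ and $R^\downarrow g$.

A solution $v$ to the equation $Tv=v$ is called *grounded* if
$$
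v=R^\uparrow(v\wedge0)=R^\downarrow(v\vee0).\tag{3}
$$
This definition involves neither $W$ nor $\kappa$, and it is invariant under the change of sign that exchanges the two types. Finally, define
$$
\Phi v=R^\downarrow\big(R^\uparrow(v\wedge0)\vee0\big).
$$

**Lemma 1:** *Let $T$ be of upper type.*

*(a) The operators $R^\uparrow$, $R^\downarrow$ and $\Phi$ are monotone.*

*(b) If $Tw\le w$ and $g\le w$, then $R^\uparrow g\le w$. If $v\le Tv$ and $v\le g$, then $v\le R^\downarrow g$.*

*(c) Implication (1) remains true with $R^\uparrow$ or $R^\downarrow$ in place of $T$.*

**Proof:** Each assertion follows by induction in (2) and passage to the limit. For (c), note that the map $t\mapsto\lambda t+\epsilon W(x)$ commutes with maxima and minima. □

**Theorem 1:** *Let $T$ be of upper type $(W,\kappa)$.*

*(a) For $v,w\in F(X)$ and $0<\epsilon\le1$,*
$$
v\le(1-\kappa\epsilon)w+\epsilon W\ \Longrightarrow\ \Phi v\le(1-\kappa\epsilon')\Phi w+\epsilon'W,
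\qquad \epsilon'=\frac{\epsilon}{1+(1-\kappa)\epsilon}.\tag{4}
$$

*(b) The operator $\Phi$ has a unique fixed point $v^*$, and $\Phi^kv\to v^*$ for every $v\in F(X)$. With $z_k=\Phi^{k-1}R^\downarrow 0$,*
$$
z_k\le v^*\le(1-\kappa\epsilon_k)z_k+\epsilon_kW,\qquad \epsilon_k=\frac1{1+(1-\kappa)(k-1)}.\tag{5}
$$

*(c) If $v\le Tv$ and $v\le R^\uparrow(v\wedge0)$, then $v\le v^*$. If $Tw\le w$ and $R^\downarrow(w\vee0)\le w$, then $v^*\le w$.*

*(d) The function $v^*$ is the unique grounded solution to $Tv=v$.*

*An operator of lower type also has a unique grounded solution, and (c) holds for it.*

**Proof:** (a) Put $\lambda=1-\kappa\epsilon$ and $c=\lambda+\epsilon\ge1$. Then $\epsilon'=\epsilon/c$ and $\lambda/c=1-\epsilon'$.

The hypothesis gives $v\wedge0\le\lambda(w\wedge0)+\epsilon W$, because the right side is nonnegative wherever $w>0$. Since $v\wedge0$ is nonpositive,
$$
v\wedge0\le\frac{v\wedge0}{c}\le(1-\epsilon')(w\wedge0)+\epsilon'W.
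$$
Let $y=R^\uparrow(v\wedge0)$ and $y'=R^\uparrow(w\wedge0)$. Lemma 1(c) gives $y\le(1-\epsilon')y'+\epsilon'W$. Since $y'\vee0$ is nonnegative,
$$
y\vee0\le(1-\epsilon')(y'\vee0)+\epsilon'W\le(1-\kappa\epsilon')(y'\vee0)+\epsilon'W.
$$
A second application of Lemma 1(c), now to $R^\downarrow$, gives (4).

(b) Put $z=R^\downarrow0$. Every $\Phi v$ has the form $R^\downarrow g$ with $0\le g\le W$. Lemma 1, with $\epsilon=1$ and $\lambda=1-\kappa$, therefore gives
$$
z\le\Phi v\le(1-\kappa)z+W.\tag{6}
$$
Hence $\Phi v\le(1-\kappa)\Phi w+W$ for all $v,w$. In (4) we have $1/\epsilon'=1/\epsilon+1-\kappa$, so induction yields
$$
\Phi^kv\le(1-\kappa\epsilon_k)\Phi^kw+\epsilon_kW.\tag{7}
$$

The sequence $a_k=\Phi^k(-\infty)$ is nondecreasing, the sequence $b_k=\Phi^kW$ is nonincreasing, and $a_k\le b_k$. By (7) they have a common limit $v^*$. Since $a_{k+1}\le\Phi v^*\le b_{k+1}$, we obtain $\Phi v^*=v^*$. The inequalities $a_k\le\Phi^kv\le b_k$ give convergence and uniqueness. For $k=1$, (5) is (6) with $v=v^*$. For larger $k$ it follows from monotonicity and (4).

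(c) In the first case, $v\le Tv$ and $v\le R^\uparrow(v\wedge0)\vee0$. Lemma 1(b) gives $v\le\Phi v$, so $v\le\Phi^kv\to v^*$.

In the second case, Lemma 1(b) gives $R^\uparrow(w\wedge0)\le w$. Hence $\Phi w\le R^\downarrow(w\vee0)\le w$, and $w\ge\Phi^kw\to v^*$.

(d) Write $v=v^*$ and $y=R^\uparrow(v\wedge0)$, so that $v=R^\downarrow(y\vee0)$. By the first part of **B3**,
$$
z=0\wedge Tz,\qquad v=(y\vee0)\wedge Tv.\tag{8}
$$

Let $s=(1-\kappa)z+W$, which belongs to $F(X)$. We have $Ts\le W$, and **B2** gives $Ts\le(1-\kappa)Tz+W$. By (8), $Ts\le s$. Also $z\le v\wedge0\le s$ by (6). Lemma 1(b) now gives
$$
y\le s\le(1-\kappa)(v\wedge0)+W.\tag{9}
$$
The second part of **B3** therefore applies to the sequence defining $y$, and
$$
y=(v\wedge0)\vee Ty.\tag{10}
$$

Where $v>0$, the inequality $v\le y\vee0$ implies $v\le y$. Where $v\le0$, we have $v=v\wedge0\le y$. Thus $v\le y$ everywhere, and (8) and (10) give
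$$
v\le Tv\le Ty\le y.
$$
In particular $Tv\le y\vee0$ and $Ty\ge v\wedge0$. So (8) and (10) reduce to $v=Tv$ and $y=Ty$.

Moreover, $y=R^\uparrow(v\wedge0)\le R^\uparrow(y\wedge0)$. Part (c) gives $y\le v$. Hence $y=v$, which proves (3).

Conversely, every grounded solution is a fixed point of $\Phi$ and so equals $v^*$. The last assertion of the theorem follows by a change of sign. □

**Remark 1:** Let $\kappa=0$. The order interval $[z,z+W]$ is invariant under $\Phi$. On it consider the metric
$$
d(v,w)=\inf\{\epsilon>0:\ v\le w+\epsilon W,\ w\le v+\epsilon W\}.
$$
Then (4) reads
$$
d(\Phi v,\Phi w)\le\frac{d(v,w)}{1+d(v,w)}.
$$
Thus $\Phi$ is a nonlinear contraction in the sense of Matkowski (1975), with a gauge that does not depend on the model.

**Remark 2:** If $T$ extends to functions that exceed $W$, every grounded solution still satisfies $v=R^\uparrow(v\wedge0)\le W$. The uniqueness in (d) thus involves no restriction on growth.

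**Lemma 2:** *Let $T$ be monotone and $Tv=v$. If $T^n(v\wedge0)\to v$ and $T^n(v\vee0)\to v$, then $v$ is grounded.*

**Proof:** The iterates (2) starting from $v\wedge0$ satisfy $T^n(v\wedge0)\le l_n\le v$. Those starting from $v\vee0$ satisfy $v\le d_n\le T^n(v\vee0)$. □

In particular, the solutions obtained by weighted norms and by Matkowski and Nowak (2011) are grounded. The next example shows that $\kappa<1$ is needed.

**Example 2:** Let $X=N$ and $Tv(t)=(-1)^t\beta^{-t}+\beta v(t+1)$. Put $W(t)=\beta^{-t}$ for even $t$ and $W(t)=0$ for odd $t$. Then $TW=W$, and **B1**–**B3** hold with $\kappa=1$.

For every $c\in[0,1]$, the function $v(t)=W(t)-c\beta^{-t}$ solves $Tv=v$. It is nonnegative at even states and nonpositive at odd states. Both iterations in (3) therefore return to $v$ in one step, so all these solutions are grounded.

## 4. The model and main results

Fix a Borel weight $W$ and $\kappa\in[0,1)$. Let $\mathcal F$ be $F(X)$ in the upper case and $-F(X)$ in the lower case. A *recursive dynamic program* is given by the following objects.

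**A1:** The state space $X$ and the action space $Y$ are Borel subsets of Polish spaces. The set $C\subset X\times Y$ of feasible pairs is Borel, and its sections $A(x)$ are nonempty and compact.

**A2:** The *aggregator* $H(x,a,v)$ is defined for $(x,a)\in C$ and $v\in\mathcal F$. In the upper case, each functional $v\mapsto H(x,a,v)$ is at most $W(x)$ and has the properties required of $v\mapsto Tv(x)$ in **B1**–**B3**. In the lower case, the same holds for $v\mapsto-H(x,a,-v)$.

We impose two regularity conditions.

**C1:** The function $a\mapsto H(x,a,v)$ is upper semicontinuous on $A(x)$. If $Z$ is a Borel space and $y$ is a Borel function on $Z\times X$ with $y(\zeta,\cdot)\in\mathcal F$ for all $\zeta$, then $(\zeta,x,a)\mapsto H(x,a,y(\zeta,\cdot))$ is Borel.

**C2:** If $v\le w+c$ for a constant $c\ge0$, then $H(x,a,v)\le H(x,a,w)+c$.

The Bellman operator is
$$
Tv(x)=\max_{a\in A(x)}H(x,a,v).\tag{11}
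$$
We use Corollary 1 of Brown and Purves (1973) in the following form. A Borel function on $C$ that is upper semicontinuous on each compact set $A(x)$ has a Borel maximum and a Borel maximizer. Infinite values are handled by composing with an increasing homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$.

Hence $T$ maps $\mathcal F$ into itself. It inherits monotonicity and **B2**, or its counterpart for the lower type, from $H$. It also inherits **B3**. Suprema commute with increasing limits, and maxima of upper semicontinuous functions on a compact set commute with decreasing limits. So $T$ has a unique grounded solution $v^*$.

Let $X^*=\bigcup_{t\ge1}X^t$ be the space of histories, and let $x(h)$ be the last state of $h\in X^*$. A *policy* is a Borel map $\pi$ on $X^*$ with $\pi(h)\in A(x(h))$. Its Koopmans operator is
$$
T_\pi y(h)=H\big(x(h),\pi(h),y(h,\cdot)\big).
$$
By **A2** and **C1**, this operator has the same type as $T$, with the weight $W(x(h))$. We define the *utility* $V_\pi$ of $\pi$ to be its grounded solution. Section 5 shows that this is the expected discounted return in the additive model.

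**Theorem 2:** *Assume **A1**, **A2**, **C1** and **C2**. Then*
$$
v^*(x)=\sup_\pi V_\pi(x),\qquad x\in X.
$$
*For every $\epsilon>0$ there is a policy $\pi$ such that $V_\pi(x)\ge v^*(x)-\epsilon$ whenever $v^*(x)<\infty$, and $V_\pi(x)\ge1/\epsilon-\epsilon$ whenever $v^*(x)=\infty$.*

**Proof:** We write $R_\pi^\uparrow$ and $R_\pi^\downarrow$ for the obstacle operators of $T_\pi$.

Put $\hat v(h)=v^*(x(h))$. For any policy, (11) gives $T_\pi\hat v\le\hat v$. Induction in (2) gives
$$
R_\pi^\downarrow(\hat v\vee0)(h)\le R^\downarrow(v^*\vee0)(x(h))=\hat v(h).
$$
By Theorem 1(c), $V_\pi\le\hat v$.

We now construct an $\epsilon$-optimal policy. Let $g=v^*\wedge0$, and let $l_n\uparrow v^*$ be the iterates (2) starting from $g$. Then $Tl_n\uparrow v^*$ by **B3**. In the upper case its extra hypothesis is (9), and in the lower case there is none.

Put $\rho=v^*$ where $v^*<\infty$ and $\rho=1/\epsilon$ elsewhere. Note that $g\le\rho$. Let $\delta_k=2^{-k}\epsilon$ and
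$$
n_k(x)=\min\{n\ge0:\ Tl_n(x)\ge\rho(x)-\delta_k\}.
$$
These functions are finite and Borel. Let $\varphi_n$ be a Borel maximizer of $H(x,\cdot,l_n)$.

We attach a label $(k,n)$ to every history. The one-point history $x$ has the label $(1,n_1(x))$. If $h$ has the label $(k,n)$, we set $\pi(h)=\varphi_n(x(h))$ and label its successors $(h,x')$ as follows.

(i) If $l_n(x')>g(x')$, the label is $(k,n-1)$. In this case $n\ge1$ and $l_n(x')=Tl_{n-1}(x')$.

(ii) If $l_n(x')=g(x')$, the label is $(k+1,n_{k+1}(x'))$.

Let $\underline v$ be the least element of $\mathcal F$, that is, $-\infty$ or $-W$. For $h$ with the label $(k,n)$, put
$$
y(h)=\big(Tl_n(x(h))-\delta_k\big)\vee\underline v(x(h)).
$$
For such an $h$, any function $y'$ in the domain of $T_\pi$ satisfies
$$
y'(h,\cdot)\ge l_n-\delta_k\quad\Longrightarrow\quad T_\pi y'(h)\ge y(h).\tag{12}
$$
This follows from **C2**, the choice of $\varphi_n$, and the inequality $T_\pi y'(h)\ge\underline v(x(h))$.

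In case (i), we have $y(h,x')\ge l_n(x')-\delta_k$ by definition. In case (ii),
$$
y(h,x')\ge\rho(x')-2\delta_{k+1}\ge g(x')-\delta_k.
$$
Since $g\le0$, this gives
$$
(y\wedge0)(h,x')\ge l_n(x')-\delta_k\quad\text{in case (ii)}.\tag{13}
$$
Hence (12) applies to $y'=y$, and $y\le T_\pi y$.

Let $y_j$ be the nondecreasing iterates (2) for $T_\pi$ starting from $y\wedge0$. We claim that $y_j(h)\ge y(h)$ whenever $h$ has a label $(k,n)$ with $n<j$. The claim is vacuous for $j=0$. Suppose it holds for $j-1$, and let $n<j$. Then $y_{j-1}(h,x')\ge l_n(x')-\delta_k$, by the induction hypothesis in case (i) and by (13) in case (ii). So (12) gives $y_j(h)\ge T_\pi y_{j-1}(h)\ge y(h)$.

Thus $y\le R_\pi^\uparrow(y\wedge0)$, and Theorem 1(c) yields $y\le V_\pi$. At a one-point history this gives
$$
V_\pi(x)\ge\rho(x)-2\delta_1=\rho(x)-\epsilon.\qquad\square
$$

## 5. Extensions to models with ambiguity or risk-sensitive preferences

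Assume **A1** and let $\beta\in(0,1]$. Write $u^+=u\vee0$ and $u^-=(-u)\vee0$. All returns below are Borel and upper semicontinuous in $a$. All transition probabilities $q$ are Borel, and $a\mapsto q(B|x,a)$ is continuous for every Borel set $B$. Consequently, $a\mapsto\int f\,dq(\cdot|x,a)$ is lower semicontinuous for every Borel $f\ge0$.

We first consider ambiguity. For $b=1,\dots,m$, let $u_b:C\to[-\infty,\infty)$ be a return and $q_b$ a transition probability. Put
$$
Q_bv(x,a)=u_b(x,a)+\beta\int_X v\,dq_b(\cdot|x,a),\qquad H=G(Q_1v,\dots,Q_mv).\tag{14}
$$
Here $G:[-\infty,\infty)^m\to[-\infty,\infty)$ is nondecreasing and upper semicontinuous. We assume that $G(0)=0$ and
$$
G(\lambda t_1+c,\dots,\lambda t_m+c)=\lambda G(t)+c\qquad(\lambda>0,\ c\in\mathbb R).
$$
The case $m=1$ is the usual Markov decision process, and $G=\min$ gives maxmin preferences. The choice $G=\alpha\min+(1-\alpha)\max$ is also allowed, although it need be neither convex nor concave.

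**D1:** There is a Borel function $W:X\to[0,\infty)$ such that, for every $b$, the integral $\int W\,dq_b(\cdot|x,a)$ is continuous in $a$ and
$$
u_b^+(x,a)+\beta\int_XW\,dq_b(\cdot|x,a)\le W(x).
$$

With finite action sets, **D1** says only that the supremum of the expected discounted gains, over all choices of $a$ and $b$, is finite at each state. That supremum can then serve as $W$. The losses are unrestricted.

**Proposition 2:** *Under **D1**, the aggregator (14) is of upper type $(W,0)$ and satisfies **C1** and **C2**.*

*If $m=1$, then $V_\pi(x)$ is the expected discounted return $J(x,\pi)$. If $G=\min$, then $V_\pi(x)=\inf_\gamma J(x,\pi,\gamma)$, where $\gamma$ ranges over the Borel rules that choose $b$ as a function of the history.*

**Proof:** By **D1**, $Q_bv\le W$. Suppose that $v\le\lambda w+\epsilon W$ with $\lambda\in\{1-\epsilon,1\}$ and $\lambda>0$. Then
$$
Q_bv\le\lambda Q_bw+\epsilon\Big(u_b^++\beta\int W\,dq_b\Big)\le\lambda Q_bw+\epsilon W.
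$$
The properties of $G$ transfer both inequalities to $H$. They also give **B1** and **C2**.

Continuity along decreasing sequences follows from monotone convergence and the upper semicontinuity of $G$. Suppose next that $v_n\uparrow v\le v_1+W$. Put $e_n=v-v_n$ where $v$ is finite and $e_n=0$ elsewhere. Then $0\le e_n\le W$ and $e_n\downarrow0$. Therefore
$$
H(x,a,v)\le H(x,a,v_n)+\max_b\int e_n\,dq_b,
$$
and the last term tends to zero. This proves **B3**.

The function $\int v\,dq_b=\int W\,dq_b-\int(W-v)\,dq_b$ is upper semicontinuous in $a$. Together with Fubini's theorem, this gives **C1**.

Let $m=1$, and let $j(h)$ be the expected discounted return under $\pi$ from the history $h$. By **D1** it is well defined, $j(h)\le W(x(h))$, and $T_\pi j=j$. Let $h_n$ be the history $n$ periods later, and let $S_n$ be the discounted return over these periods. The number $\eta_n=\beta^nE\,j^+(h_n)$ is bounded by a tail of the convergent series of expected gains, so $\eta_n\to0$. Hence
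$$
T_\pi^n(j\wedge0)=j-\eta_n\to j,\qquad T_\pi^n(j\vee0)=ES_n+\eta_n\to j.
$$
Lemma 2 gives $V_\pi=j$.

Let $G=\min$ and fix $\pi$. Consider Nature's program, with state space $X^*$, actions $b$, and aggregator
$$
y\mapsto-Q_b\big(-y(h,\cdot)\big)\big(x(h),\pi(h)\big).
$$
It is of lower type, and its Bellman operator is $y\mapsto-T_\pi(-y)$. Its grounded solution is therefore $-V_\pi$. By the case $m=1$, the utility of a policy $\gamma$ in this program is $-J(x,\pi,\gamma)$. Theorem 2 completes the proof. □

In the next statement, an application of $T$ counts as an elementary operation.

**Theorem 3:** *Assume (14) and **D1**, and let $k\in N$. The estimate $z_k+W/(2k)$ is obtained with $2k-1$ nested limits. It equals $-\infty$ exactly where $v^*$ does, and elsewhere*
$$
\Big|z_k+\frac W{2k}-v^*\Big|\le\frac W{2k}.
$$
*For every $\beta\in(0,1)$, no estimate of depth $2k$ has a smaller worst-case error at $s_0$ in Example 1. Hence the least error that $n\ge1$ nested limits can guarantee over this class of models, in units of $W$, is exactly*
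$$
\frac1{2\lceil n/2\rceil}.
$$

**Proof:** The function $R^\downarrow0$ takes one limit, and each application of $\Phi$ takes two. For $\kappa=0$, (5) reads $z_k\le v^*\le z_k+W/k$. This gives the first assertions.

Example 1 has the form (14) with $G=\min$ and $m=2$, and its weight satisfies **D1**. By Theorem 2 and Proposition 2, $v^*(s_0)=V(\omega)$. In this example $Tv(s)$ is a continuous function of $\omega$ and of at most two values of $v$. So our estimate has depth $2k-1$ in the sense of Section 2. Proposition 1 gives the matching lower bound for the depths $2k-1$ and $2k$. □

We turn to the risk-sensitive preferences of Hansen and Sargent (1995). For $\theta>0$ and a real-valued return $u$, let
$$
H(x,a,v)=u(x,a)-\frac\beta\theta\log\int_Xe^{-\theta v}\,dq(\cdot|x,a).\tag{15}
$$

**D2:** There are $\theta'>\theta$ and a Borel function $W:X\to[0,\infty)$ such that
$$
u^-(x,a)+\frac\beta{\theta'}\log\int_Xe^{\theta'W}dq(\cdot|x,a)\le W(x).
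$$

Here the gains are unrestricted, and $v^*$ may take the value $+\infty$.

**Proposition 3:** *Under **D2**, the aggregator (15) is of lower type $(W,\theta/\theta')$ and satisfies **C1** and **C2**.*

**Proof:** Put $\kappa=\theta/\theta'$ and $M(v)=\theta^{-1}\log\int e^{\theta v}dq$. The functional $M$ is monotone, $M(0)=0$, and $M$ is convex by Hölder's inequality. After the change of sign, the aggregator becomes $\tilde H(v)=-u+\beta M(v)$.

Condition **D2** says that $\beta M(W/\kappa)\le(W-u^-)/\kappa$. Hence $\tilde H(W/\kappa)\le W/\kappa$. Since $M(W)\le\kappa M(W/\kappa)$, we also have $\tilde H(W)\le W$. Convexity now gives **B2**.

Dominated convergence, with the integrable bound $e^{\theta W}$, gives **B3**. Condition **C2** is immediate. Finally, **C1** follows from Fubini's theorem and the lower semicontinuity of $\int e^{-\theta v}dq$ in $a$. □

The need for infinitely many limits is not caused by the kink in $G=\min$.

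**Corollary 1:** *Fix $\beta\in(0,1)$ and $\theta>0$. For every $n$ there is a family of models (15) satisfying **D2**, with countably many states and at most two actions, in which the value at the initial state is not a function of depth $n$ of the returns.*

**Proof:** Take Example 1 with $2k\ge n$, and multiply its returns by a constant
$$
K>c:=\frac{\beta\log2}{\theta(1-\beta)}.
$$
Let $T$ and $v^*$ refer to this maxmin model. Replace Nature's move by a fair coin, and let $T'$ be the resulting operator for (15).

Let $W'(s)$ be $K\beta^{-|s|}$ times the number of negative returns possible at $s$ or in later phases. Then $W'$ satisfies **D2**, and $v^*\ge-W'$. Moreover,
$$
Tv\le T'v\le Tv+(1-\beta)c,\qquad T(v+c)=Tv+\beta c.
$$
By induction in (2), $v^*$ satisfies the first hypothesis of Theorem 1(c) for $T'$, and $v^*+c$ satisfies the second. So the grounded solution $v'$ of $T'$ lies between $v^*$ and $v^*+c$.

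It follows that $E=\{\omega:v'(s_0)>(c-K)/2\}$. As in Proposition 1, $v'(s_0)$ cannot have depth $2k$. □

**Remark 3:** Two limitations should be noted. First, **C1** concerns all Borel continuation values, so Theorem 2 does not cover transitions that are only weakly continuous. Second, if **D1** also holds for some larger discount factor, then $W$ has a geometric drift. One-sided weighted methods such as those of Jaśkiewicz and Nowak (2011) are then available for the additive and maxmin models. For these models, the new cases are those without such a margin, including the undiscounted case.

## 6. Applications to one-sector models of stochastic optimal growth

We consider variants of the two growth models of Matkowski and Nowak (2011), with $\beta<1$. The shocks are independent over time and may be unbounded, but they are assumed to have densities. The required continuity of $q$ then follows from the continuity of translations in $L^1$.

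**Example 3:** (*Multiplicative shocks and risk-sensitive preferences*) Let $X=(0,\infty)$ and $A(x)=[\delta x,(1-\delta)x]$ with $0<\delta<1/2$. Let
$$
x_{t+1}=f(x_t-a_t)\xi_t.
$$
Assume that $f$ is continuous and that $f(y)\ge c\min\{y,1\}$ for some $c\in(0,1]$. The shocks are positive, and $E\xi^{-\nu}<\infty$ for some $\nu>\theta/(1-\beta)$. The utility $u(x,a)=U(a)$ is continuous and satisfies $U(a)\ge\min\{\log a,0\}-K$ for some $K\ge0$.

Put $\ell(x)=(\log x)^-$. Then
$$
u^-\le\ell(x)+K+\log\frac1\delta,\qquad \ell(x_{t+1})\le\ell(x_t)+\log\frac1{c\delta}+\ell(\xi_t).
$$
Also $Ee^{\nu\ell(\xi)}\le1+E\xi^{-\nu}<\infty$. Therefore **D2** holds with $\theta'=\nu(1-\beta)$ and $W=\ell/(1-\beta)+K'$ for a sufficiently large constant $K'$.

Theorems 1 and 2 apply. They cover logarithmic utility with lognormal shocks for every $\theta>0$. Neither $f$ nor $U$ has to be monotone or concave, and $U$ may be unbounded in both directions. In comparison, Bäuerle and Jaśkiewicz (2018) work with a nonnegative utility and a monotone model, but do not restrict the consumption share.

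**Example 4:** (*Additive shocks and ambiguity*) Let $X=[0,\infty)$, $A(x)=[0,x]$ and
$$
x_{t+1}=(1+r)(x_t-a_t)+\xi_t,\qquad r>0.
$$
The income $\xi_t\ge0$ has one of $m$ densities, each with mean at most $\mu$. Preferences are given by (14) with $u_b(x,a)=U(a)$. The utility $U:[0,\infty)\to[-\infty,\infty)$ is upper semicontinuous and satisfies $U(a)\le a+K$ for some $K\ge0$.

If $\beta(1+r)\le1$, then **D1** holds with
$$
W(x)=x+\frac{K+\beta\mu}{1-\beta}.
$$
Theorems 1–3 apply, and $z_k\le v^*\le z_k+W/k$.

This includes the benchmark case $\beta(1+r)=1$, where the interest rate equals the rate of time preference. In that case take $m=1$, $E\xi=\mu$ and $U(a)=a$. Every function
$$
c\Big(x+\frac{\beta\mu}{1-\beta}\Big),\qquad c\ge1,
$$
satisfies the Bellman equation. So $T$ is not a contraction, in any metric, on a space containing these functions. The grounded solution is the one with $c=1$.
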